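\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\SOT}{\mathbf{SOT}}
\newcommand{\VSLAM}{\mathbf{VSLAM}}
\newcommand{\se}{\mathfrak{se}}
\newcommand{\sot}{\mathfrak{sot}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\totT}{\mathcal{T}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for a Geometric Observer\\ in Visual Localisation and Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

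\begin{document}
\maketitle

\begin{abstract}
The visual localisation and mapping observer of van Goor, Mahony, Hamel and Trumpf converges almost globally, and exponentially in the large, up to a change of reference frame.
Their theorem assumes static landmarks of known type that never meet the camera centre, and a persistently exciting bearing for each point landmark.
This paper proves the theorem under the same hypotheses, using only basic facts about ordinary differential equations.
One vector identity reduces every landmark estimate, whether a point or a bearing, to the same linear equation.
For bearings this equation is solved in closed form, and for points the required Riccati bounds follow from two integrating factors.
The argument also identifies the exceptional initial conditions exactly.
\end{abstract}

\section{Introduction}\label{sec:intro}

In visual Simultaneous Localisation and Mapping (SLAM), a moving robot estimates its pose and the locations of landmarks from camera images.
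A single camera measures directions but not ranges, so the problem is non-linear, and methods based on linearisation are sensitive to their initial estimate \cite{Cadena}.
This has motivated observers whose convergence can be proved from almost every initial condition.

Barrau and Bonnabel \cite{Barrau} and Mahony and Hamel \cite{MahonyHamel} introduced a Lie group symmetry for SLAM.
Van Goor, Mahony, Hamel and Trumpf \cite{vanGoor2019} found a symmetry suited to camera measurements, and used it to design an observer for both point and bearing landmarks.
Their main result \cite[Theorem 5.1]{vanGoor2019} is proved by a separate Lyapunov analysis for each type of landmark.
For points, the analysis needs uniform bounds on the solution of a Riccati equation, which are quoted from work of Hamel and Samson (see \cite[Lemma 2.7 and Corollary 2.9]{HamelSamson}).
Hamel and Samson in turn draw them from the general theory of Riccati equations under uniform observability and controllability.
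That theory is delicate \cite{Bucy,BishopDelMoral}, and Pengov et al.\ \cite{Pengov} showed that one of its widely used inequalities is false.
It remains the usual justification for Riccati observers \cite[Remark 4]{Berkane}.
The later paper \cite{vanGoor2021} analyses a different observer on a closely related group.

In this paper we give a short, self-contained proof of the theorem of \cite{vanGoor2019}, under its original hypotheses.
The main observation is that the velocity lift and the landmark innovation are values of one map, whose action on projective space is a single vector identity.
Consequently, the homogeneous coordinates of every landmark estimate obey one linear equation.
This replaces the verification of the lift, the two separate error systems, and the non-linear Lyapunov analysis for bearings.
In the inertial frame the Riccati equation has no drift term, and we bound its solution in a few lines without the general theory.
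The linear equation also shows exactly when the observer exists for all time, a question not treated in \cite{vanGoor2019}.

Several ingredients are borrowed.
The linear error equation for points and its quadratic storage function are those of \cite{vanGoor2019,HamelSamson}.
Bounding a Riccati solution by a tangent linear equation is Bellman's quasilinearisation; see \cite{McClamroch}.
The use of $M^2\le cM$ to obtain the opposite bound appears in Yi et al.\ \cite[proof of Proposition 2]{Yi}, and a similar device is used by Gauthier and Kupka \cite[Chapter 6]{GauthierKupka}.
Viewing a non-linear flow of directions as the image of a linear flow is classical for the Rayleigh quotient \cite[Chapter 1]{HelmkeMoore}.
Our contribution is the common reduction of both landmark types and the resulting proof.
None of these works is needed to check it.

Four sections lie between this introduction and the conclusion.
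Section~\ref{sec:prelim} fixes notation and proves the Riccati bounds.
Sections~\ref{sec:problem} and~\ref{sec:symmetry} recall the system and its symmetry, and give the vector identity.
Section~\ref{sec:observer} states the observer and proves the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

For $a\in\R^3$, the matrix $a^\times$ is defined by $a^\times b=a\times b$.
We write a pose $P\in\SE(3)$ and a velocity $U\in\se(3)$ as
\[
P=\begin{pmatrix}R_P&x_P\\0&1\end{pmatrix},\qquad
U=\begin{pmatrix}\Omega^\times&V\\0&0\end{pmatrix}.
\]
For $y\neq0$, let $\Pi_y:=I-yy^\top/|y|^2$, which depends only on the line through $y$.
Inequalities between symmetric matrices are inequalities of quadratic forms.
Inputs are locally integrable in time, and solutions of differential equations are locally absolutely continuous.

\subsection{Real Projective Space}

For $q\in\R^3$ and $r\in\R$, we write $(q;r)\in\R^4$ for the stacked vector and, if it is non-zero, $[q;r]\in\RP^3$ for the line it spans.
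Invertible matrices act on $\RP^3$ by $A[v]:=[Av]$.
The element $[q;1]$ is \emph{point-type} and represents the point $q$.
The element $[q;0]$ is \emph{bearing-type} and represents the unsigned direction $[q]\in\RP^2$.

\subsection{Riccati Bounds}

\begin{lemma}\label{lem:riccati}
Let $k_G,k_H,\delta,\mu>0$ and $M_0>0$.
Let $B(t)$ be continuous and symmetric, with $0\le B(t)\le I$ and $\int_t^{t+\delta}B\ge\delta\mu I$ for all $t\ge0$.
Then the solution of
\begin{equation}\label{eq:M}
\dot M=k_GB-k_HM^2,\qquad M(0)=M_0,
\end{equation}
exists for all $t\ge0$ and satisfies $mI\le M(t)\le cI$, where
\begin{equation}\label{eq:constants}
c:=\max\bigl\{\lambda_{\max}(M_0),\sqrt{k_G/k_H}\bigr\},\qquad
m:=e^{-k_Hc\delta}\min\bigl\{\lambda_{\min}(M_0),\,k_G\delta\mu\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The solution is symmetric by uniqueness.
Let $[0,T)$ be the largest interval on which it exists and is positive definite.
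On this interval
\[
\ddt\Bigl(e^{2k_Hct}(cI-M)\Bigr)=e^{2k_Hct}\Bigl(k_H(cI-M)^2+k_Hc^2I-k_GB\Bigr)\ge0,
\]
so $M\le cI$.
Hence $M^2\le cM$, and $\ddt(e^{k_Hct}M)\ge k_Ge^{k_Hct}B$.
Integrating from $s:=\max\{0,t-\delta\}$ to $t$ gives
\[
M(t)\ge e^{-k_Hc\delta}\Bigl(M(s)+k_G\int_s^tB\Bigr)\ge mI,
\]
where we keep the first term if $t\le\delta$ and the second if $t>\delta$.
Thus $M$ stays in a compact set of positive definite matrices, and $T=\infty$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

\subsection{VSLAM Total Space}

A configuration $\xi=(P,\eta_i)$ consists of a pose $P\in\SE(3)$ and landmarks $\eta_1,\dots,\eta_n\in\RP^3$.
The SLAM manifold $\calM_n(3)$ is obtained by identifying $(P,\eta_i)$ with $(S^{-1}P,S^{-1}\eta_i)$ for all $S\in\SE(3)$.
Each class has exactly one member whose pose is the identity, namely $(I,\theta_i)$ with
\[
\theta_i:=P^{-1}\eta_i.
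\]
The body-fixed landmarks $\theta_i$ are therefore global coordinates on $\calM_n(3)$, and convergence up to equivalence means convergence in these coordinates.

As in \cite{vanGoor2019}, the type of each landmark is known and no landmark lies at the camera centre.
Set $r_i=1$ for the points $i\le n_p$, and $r_i=0$ for the bearings $i>n_p$.
The reduced total space $\totT^\circ$ is the set of configurations for which $\theta_i=[q_i;r_i]$ with $q_i\ne0$ for every $i$.

\subsection{VSLAM Kinematics}

The robot moves with measured velocity $U$ among static landmarks, so that $\dot P=PU$ and $\dot\eta_i=0$.
Fix constant representatives $\eta_i=[p_i;r_i]$.
Then $\theta_i=[q_i;r_i]$ with $q_i=R_P^\top(p_i-r_ix_P)$, and
\begin{equation}\label{eq:true}
\dot q_i=-\Omega^\times q_i-r_iV.
\end{equation}

\subsection{System Output}

The camera measures the directions $y_i:=[q_i]\in\RP^2$.
In particular, $\Pi_{y_i}q_i=0$.

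\section{Symmetry of the VSLAM Problem}\label{sec:symmetry}

\subsection{Symmetry of the Total Space}

Let $\SOT(3)$ be the group of matrices $\diag(R,a)$ with $R\in\SO(3)$ and $a\in\R\setminus\{0\}$, and let $\sot(3)$ be its Lie algebra.
The symmetry of \cite{vanGoor2019} is the group $\VSLAM_n(3):=\SE(3)\times\SOT(3)^n$ with the map
\[
\Upsilon\bigl((A,Q_i),(P,\eta_i)\bigr):=(PA,\;PAQ_i^{-1}P^{-1}\eta_i).
\]
In body-fixed coordinates this is simply $\theta_i\mapsto Q_i^{-1}\theta_i$.
It preserves $\totT^\circ$ and does not involve $A$.

\subsection{Lift of the VSLAM Kinematics}

For $q\neq0$ and $u\in\R^3$, define
\[
\Lambda(q,u):=\frac1{|q|^2}\begin{pmatrix}(q\times u)^\times&0\\0&-q^\top u\end{pmatrix}\in\sot(3).
\]
This is linear in $u$.
Since $(q\times u)\times q=|q|^2u-(q^\top u)q$, we have for every $r\in\R$
\begin{equation}\label{eq:identity}
\Lambda(q,u)\begin{pmatrix}q\\r\end{pmatrix}
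=\begin{pmatrix}u\\0\end{pmatrix}-\frac{q^\top u}{|q|^2}\begin{pmatrix}q\\r\end{pmatrix}.
\end{equation}
The last term is a rescaling and has no effect in $\RP^3$.

The lift defined in \cite{vanGoor2019} is $(U,W(U,\theta_i))$, where
\begin{equation}\label{eq:lift}
W(U,[q;r]):=\begin{pmatrix}\bigl(\Omega-r\frac{V\times q}{|q|^2}\bigr)^\times&0\\0&-r\frac{V^\top q}{|q|^2}\end{pmatrix}
=\diag(\Omega^\times,0)+\Lambda(q,rV).
\end{equation}
We use only this formula.

\section{Observer Design}\label{sec:observer}

\subsection{Observer Kinematics}

Fix a reference configuration $\xi^\circ\in\totT^\circ$, with body-fixed landmarks $\theta_i^\circ$.
Membership of $\totT^\circ$ expresses the requirement in \cite{vanGoor2019} that each reference landmark lie in the same $\SOT(3)$ orbit as the true one.
The observer state $\hat X=(\hat A,\hat Q_i)$ starts at the identity and evolves by
\begin{equation}\label{eq:observer}
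\ddt\hat A=\hat A(U+\Delta_{\hat A}),\qquad
\ddt\hat Q_i=\hat Q_i\bigl(W(U,\hat\theta_i)+\Delta_{\hat Q_i}\bigr).
\end{equation}
The estimate is $\hat\xi:=\Upsilon(\hat X,\xi^\circ)$, and its body-fixed landmarks are $\hat\theta_i=\hat Q_i^{-1}\theta_i^\circ=:[\hat q_i;r_i]$.
For a gain matrix $K_i(t)$, the landmark innovation is
\begin{equation}\label{eq:innovation}
\Delta_{\hat Q_i}:=\begin{pmatrix}(\hat y_i^\times K_i\Pi_{y_i}\hat y_i)^\times&0\\0&-\hat y_i^\top K_i\Pi_{y_i}\hat y_i\end{pmatrix}
=\Lambda(\hat q_i,K_i\Pi_{y_i}\hat q_i).
\end{equation}
Here $\hat y_i:=\hat q_i/|\hat q_i|$ is a unit representative of the predicted measurement, a normalisation that is implicit in \cite{vanGoor2019}.

The equations for the $\hat Q_i$ do not involve $\hat A$, so the pose innovation has no influence on the class of $\hat\xi$ in $\calM_n(3)$.
We therefore allow $\Delta_{\hat A}$ to be any locally integrable signal, and then $\hat A$ exists because its equation is linear.
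This includes the choice in \cite{vanGoor2019}, where $\Delta_{\hat A}$ is the least-squares solution of
\begin{equation}\label{eq:pose}
\min_{\Delta\in\se(3)}\ \sum_{i=1}^n\bigl|\Pi_{w_i}(\Delta+\Delta_{\hat Q_i})w_i\bigr|,
\end{equation}
with $w_i\in\R^4$ a unit representative of $\hat\theta_i$.\footnote{That definition presupposes a unique minimiser, which is then continuous in time.
Indeed, the cost (with or without squares) is convex in $\Delta$ and jointly continuous in $(t,\Delta)$.
At time $t_0$ it is strictly larger on any sphere about the minimiser than at the centre.
This persists for $t$ near $t_0$, and convexity keeps the minimiser inside the sphere.
If minimisers are not unique, any locally integrable selection is allowed.}

The following lemma treats both types of landmark at once.
We omit the index $i$.

\begin{lemma}\label{lem:linear}
Let the true trajectory remain in $\totT^\circ$ and let $K(t)$ be continuous.
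Let $\hat q$ solve the linear equation
\begin{equation}\label{eq:linear}
\dot{\hat q}=-\Omega^\times\hat q-rV-K\Pi_y\hat q,\qquad[\hat q(0);r]=\theta^\circ,
\end{equation}
and let $T\in(0,\infty]$ be the time of its first zero.
Then the maximal solution $\hat Q$ of \eqref{eq:observer} is defined on $[0,T)$, and $\hat Q^{-1}\theta^\circ=[\hat q;r]$ there.
If $r=0$, then $T=\infty$.
\end{lemma}

\begin{proof}
On $[0,T)$ set
\[
v:=(\hat q;r),\qquad u:=rV+K\Pi_y\hat q,\qquad Z:=\diag(\Omega^\times,0)+\Lambda(\hat q,u),
\]
and let $Q(t)\in\SOT(3)$ solve the linear equation $\dot Q=QZ$ with $Q(0)=I$.
By \eqref{eq:identity} and \eqref{eq:linear},
\[
\ddt(Qv)=Q(Zv+\dot v)=-\frac{\hat q^\top u}{|\hat q|^2}\,Qv.
\]
So the line $[Qv]$ is constant, that is, $Q^{-1}\theta^\circ=[v]$.
By \eqref{eq:lift} and \eqref{eq:innovation}, $Z$ equals $W+\Delta_{\hat Q}$ evaluated at $[v]$.
Hence $Q$ solves \eqref{eq:observer}, and $\hat Q=Q$ by uniqueness.

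If $r=0$, then \eqref{eq:linear} is homogeneous and $\hat q$ never vanishes.
If $r=1$ and $T<\infty$, then $\hat Q^{-1}\theta^\circ\to[0;1]$ as $t\to T$.
No element of $\SOT(3)$ maps $\theta^\circ$ to $[0;1]$, so $\hat Q$ cannot be continued.
\end{proof}

\subsection{Landmark Observer}

For a point, the error is $e_i:=\hat q_i-q_i$.
For a bearing, it is the angle $\phi_i\in[0,\pi/2]$ between the lines $[\hat q_i]$ and $[q_i]$.
These quantities measure the discrepancy between $\hat\xi$ and $\xi$ in the coordinates of $\calM_n(3)$.

\begin{theorem}[{\cite[Theorem 5.1]{vanGoor2019}}]\label{thm:main}
Let the true trajectory $\xi(t)$ remain in $\totT^\circ$, and let $k\ge\frac12$ and $k_G,k_H>0$.
For each point $i\le n_p$, assume that there are $\delta,\mu>0$ with
\begin{equation}\label{eq:PE}
\frac1\delta\int_t^{t+\delta}\Pi_{R_P(s)y_i(s)}\,\mathrm ds\ge\mu I\qquad\text{for all }t>0,
\end{equation}
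and take $K_i:=kk_G\Sigma_i\Pi_{y_i}$, where
\begin{equation}\label{eq:Sigma}
\dot\Sigma_i=\Sigma_i\Omega^\times-\Omega^\times\Sigma_i+k_HI-k_G\Sigma_i\Pi_{y_i}\Sigma_i,\qquad\Sigma_i(0)>0.
\end{equation}
For each bearing $i>n_p$, take $K_i:=k\Pi_{y_i}$.
Let $\Delta_{\hat A}$ be the least-squares innovation \eqref{eq:pose}, or any other locally integrable signal.

Then there is a set $\calE\subset\totT^\circ$ of measure zero such that, for every $\xi^\circ\in\totT^\circ\setminus\calE$, the observer \eqref{eq:observer} exists for all $t\ge0$ and
\begin{align}
|e_i(t)|^2&\le\frac{c_i}{m_i}\,e^{-k_Hm_it}\,|e_i(0)|^2,&&i\le n_p,\label{eq:point-rate}\\
\tan\phi_i(t)&=e^{-kt}\tan\phi_i(0),&&i>n_p,\label{eq:bearing-rate}
\end{align}
where $c_i$ and $m_i$ are given by \eqref{eq:constants} with $M_0=\Sigma_i(0)^{-1}$.
Moreover, for every compact $\calK\subset\totT^\circ\setminus\calE$ there is a constant $C$ such that the Lyapunov function
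\[
\Lyap:=\sum_{i\le n_p}\tfrac12e_i^\top\Sigma_i^{-1}e_i+\sum_{i>n_p}\tfrac12\sin^2\phi_i
\]
satisfies $\Lyap(t)\le Ce^{-\rho t}\Lyap(0)$ for all $\xi^\circ\in\calK$, where $\rho:=\min\{2k,k_Hm_1,\dots,k_Hm_{n_p}\}$.
Thus $\hat\xi$ converges to $\xi$, up to equivalence on $\calM_n(3)$, almost-globally asymptotically and exponentially in the large.
\end{theorem}

\begin{proof}
Fix a landmark and omit its index.
Write $R:=R_P$, so that $\dot R=R\Omega^\times$, and let $B:=R\Pi_yR^\top=\Pi_{Ry}$.

We first check that the gain of a point is defined for all time.
By continuity, \eqref{eq:PE} also holds at $t=0$.
Let $M$ be given by Lemma~\ref{lem:riccati} with $M_0=R(0)\Sigma(0)^{-1}R(0)^\top$, which has the same eigenvalues as $\Sigma(0)^{-1}$.
Differentiating $R^\top M^{-1}R$ and using \eqref{eq:M} shows that it solves \eqref{eq:Sigma}.
Hence $\Sigma=R^\top M^{-1}R$ for all $t\ge0$, and $K$ is continuous.

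For either type of landmark, let $\hat q$ solve \eqref{eq:linear} on $[0,\infty)$.
By Lemma~\ref{lem:linear}, it represents the estimate until its first zero.
Put $\epsilon:=R(\hat q-q)$.
Subtracting \eqref{eq:true} from \eqref{eq:linear} and using $\Pi_yq=0$ gives
\begin{equation}\label{eq:error}
\dot\epsilon=-RK\Pi_yR^\top\epsilon.
\end{equation}

\emph{Bearings.}
Here $Rq=p$ is constant, and \eqref{eq:error} reads $\dot\epsilon=-k\Pi_p\epsilon$.
So the component of $R\hat q=p+\epsilon$ along $p$ is constant, while the component orthogonal to $p$ is multiplied by $e^{-kt}$.
This gives \eqref{eq:bearing-rate} if $\phi(0)<\pi/2$, and $\phi\equiv\pi/2$ otherwise.

\emph{Points.}
Here \eqref{eq:error} reads $\dot\epsilon=-kk_GM^{-1}B\epsilon$.
The function $l:=\frac12e^\top\Sigma^{-1}e=\frac12\epsilon^\top M\epsilon$ satisfies
\begin{equation}\label{eq:decay}
\dot l=-\bigl(k-\tfrac12\bigr)k_G\,\epsilon^\top B\epsilon-\tfrac12k_H\,\epsilon^\top M^2\epsilon\le-k_Hm\,l,
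\end{equation}
because $M^2\ge mM$.
Since $m|e|^2\le2l\le c|e|^2$, this gives \eqref{eq:point-rate}.

\emph{The exceptional set.}
For a point, \eqref{eq:error} gives $e(t)=\Phi(t)e(0)$, where $\Phi(t)$ is invertible and does not depend on $\xi^\circ$.
Thus $\hat q(t)=0$ exactly when
\begin{equation}\label{eq:curve}
\hat q(0)=\chi(t):=q(0)-\Phi(t)^{-1}q(t).
\end{equation}
The curve $\chi$ has finite length on bounded time intervals, so its image has measure zero in $\R^3$.
Let $\calE$ consist of those $\xi^\circ$ for which some point has $\hat q_i(0)$ on its curve $\chi_i$, or some bearing has $\phi_i(0)=\pi/2$.
Then $\calE$ has measure zero.
Outside $\calE$, the observer exists for all time by Lemma~\ref{lem:linear}, and \eqref{eq:point-rate} and \eqref{eq:bearing-rate} hold.

Finally, \eqref{eq:bearing-rate} implies $\sin^2\phi_i(t)\le e^{-2kt}\sin^2\phi_i(0)/\cos^2\phi_i(0)$, and $\cos\phi_i(0)$ is bounded away from zero on $\calK$.
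Adding these estimates to those obtained from \eqref{eq:decay} gives the bound on $\Lyap$.
\end{proof}

\begin{remark}
The basin of attraction is exactly $\totT^\circ\setminus\calE$.
From any $\xi^\circ\in\calE$, either a bearing estimate stays orthogonal to the true bearing, or a point estimate reaches the camera centre and the observer ceases to exist.
The second case does occur: if $\chi\equiv0$, then $\hat q\equiv0$ solves \eqref{eq:linear}, so $V=0$ and \eqref{eq:PE} fails.
The global convergence of points asserted in the proof in \cite{vanGoor2019} is therefore true of \eqref{eq:linear}, but holds only almost globally on the group.
This does not affect the statement of the theorem.
\end{remark}

\section{Conclusion}

This paper has given an elementary proof of the convergence theorem of \cite{vanGoor2019}.
The identity \eqref{eq:identity} turns the landmark observer into one linear equation for points and bearings alike.
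What remains is an explicit solution for bearings and, for persistently exciting points, a quadratic estimate supported by Lemma~\ref{lem:riccati}.
The bearing rate is exact.
The point rate is explicit and independent of the reference configuration, although we have made no attempt to optimise it.

\end{document}
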